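# Polynomial-Time Bilinear Classification Beyond the Nuclear Norm Rate

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The bilinear hotspot detector of Zhang et al. minimizes the hinge loss under a nonconvex weighted nuclear norm constraint. For Gaussian $d_1\times d_2$ features and no bias term, its excess risk bound has order $(B/w_1)\sqrt{d/n}$, where $B$ is the radius, $w_1$ is the smallest weight and $d=d_1+d_2\le n$. We give a different, polynomial-time learner that competes with all weights and radii at once, for arbitrary labels and any isotropic log-concave features. For the detector's weights $w_i=2^{i-1}$ and $B\ge1$, the factor $B$ drops to $\sqrt{\log 2B}$, apart from a dimension-free remainder. The rate improves further when the best risk is small. Lower bounds match the leading terms up to logarithms. The output may leave the constraint set, and this is necessary: for every fixed, positive, non-descending and nonconstant weight sequence, learning inside the set is NP-hard under randomized reductions, even on Gaussian features.

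## 1. INTRODUCTION

A layout clip sampled along concentric circles is naturally a matrix, and a hotspot detector can save many training clips by exploiting this shape. Zhang et al. [1] do so by combining the hinge loss with the weighted nuclear norm [2]. Following the method of [3], their main theorem states that, for standard Gaussian features, the empirical risk minimizer over the ball of radius $B$ has excess risk at most

$$\frac{2B}{w_1\sqrt n}\big(\sqrt{d_1}+\sqrt{d_2}\big)+\sqrt{\frac{\ln(1/\delta)}{2n}}\tag{1}$$

with probability $1-\delta$. The second term comes from inequalities for bounded losses, although the hinge loss is unbounded. We therefore compare with (1) at fixed $\delta$.

Two challenges remain. 1) The bound ignores all weights but the first. A global Rademacher bound for the linear class must do so, because the convex hull of the ball is the nuclear norm ball of radius $B/w_1$. 2) The bound concerns the global solution of a nonconvex program, which no efficient method is known to find.

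Other analyses do not settle these issues. The paper [4] proves fast rates for Lipschitz losses, but it needs a convex class and a Bernstein condition, which restricts the labels. The papers [5, 6] derive estimation rates for matrix and tensor machines with convex penalties. The paper [7] treats the hinge loss on convex sets, with Gaussian features and single-index labels. The greedy method of [8] handles rank constraints for smooth objectives, with guarantees that depend on the nuclear norm of the competitor or on strong convexity.

The closest algorithm is that of C. Zhang [9] for sparse halfspaces, which builds on [10, 11]. We borrow its alternation between hard thresholding and hinge minimization over an intersection of two balls. Under adversarial noise, [9] matches the best classification error up to a constant factor. We need the optimal hinge risk with leading constant one, at every noise level. We obtain it by following the ray through the competitor: at norm $t$ the risk is $O(1/t)$, which locates the next point on the ray within a constant distance. Related estimates between norm and logistic risk appear in [12], and bounds that improve with the optimal risk are known for smooth losses [13].

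Our contributions, all for the model without bias analyzed in [1], are the following.

- For isotropic log-concave features and arbitrary labels, one polynomial-time learner has leading term $\sqrt{kd/n}$ on every ball with $B\ge w_1$. Here $k\le(B/w_1)^2$ is an effective rank that depends on all the weights.
- Against a matrix of rank $r$, risk $q$ and any norm, its excess risk is $\sqrt{qrd/n}+rd/n+1/\sqrt n$, up to logarithms.
- Both leading terms are optimal up to logarithms among matrix-valued learners, in the ranges stated in Theorem 2.
- Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time learner can stay inside the nonconvex ball, even on Gaussian data.

Sections 2 and 3 give the notation and assumptions, and Section 4 gives the learner. Section 5 proves the upper bounds, Section 6 proves the limits, and Section 7 concludes.

## 2. PRELIMINARIES

Let $(X,y)\in\mathbb R^{d_1\times d_2}\times\{\pm1\}$ with $d_1\le d_2$, and put $Z=yX$. We have two independent i.i.d. samples, each of size $n\ge\max(d,3)$. We write $\ell=\ln n$.

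**Definition 1 (Risk).** *The loss of $W$ is $h_W=(1-\langle W,Z\rangle)_+$ and its risk is $R(W)=\mathbb Eh_W$. The averages of $h_W$ on the two samples are $\hat R(W)$ and $\hat R'(W)$.*

**Definition 2 (Complexity).** *If $W$ has singular values $\sigma_1\ge\sigma_2\ge\cdots$, then*

$$\Gamma(W)=\min_{r=0,1,\dots}\Big(\sqrt r+\sum_{i>r}\sigma_i\Big).$$

Thus $\Gamma(W)\le\min(\|W\|_*,\sqrt{\operatorname{rank}W})$, and $\Gamma(sW)\le\Gamma(W)$ for $0\le s\le1$.

The Frobenius and nuclear norms are $\|\cdot\|$ and $\|\cdot\|_*$. We set $\overline W=W/\|W\|$ and $\overline 0=0$. The best rank-$r$ approximation of $W$ is $H_r(W)$, and

$$\mathcal T_\gamma=\{\Delta:\|\Delta\|\le1,\ \|\Delta\|_*\le\gamma\}.$$

The variable $g$ is standard normal, with density $\phi$.

## 3. FEATURE DISTRIBUTIONS

We assume nothing about the law of $y$ given $X$.

**Definition 3 (Regular features).** *For $\kappa\ge1$, $X$ is $\kappa$-regular if, whenever $\|U\|=\|V\|=1$ and $s>0$:*

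- (A1) $\mathbb E\exp(|\langle U,X\rangle|/\kappa)\le2$;
- (A2) $\min(s,1)/\kappa\le\mathbb P(|\langle U,X\rangle|\le s)\le\kappa s$;
- (A3) $\mathbb P(\langle U,X\rangle\langle V,X\rangle<0)\ge\|U-V\|/\kappa$.

Every isotropic log-concave law, including the standard Gaussian, is regular with an absolute $\kappa$. Indeed, its marginals of dimension one and two have exponential tails, and their densities are bounded above everywhere and below on the ball of radius $1/9$, all with absolute constants [14]. This gives (A1) and (A2). It also gives (A3), as observed in [15], because the event in (A3) contains a planar sector of angle at least $\|U-V\|$.

Below, $C,c,C_0,C_1,\dots$ are positive constants that depend only on $\kappa$.

## 4. BILINEAR CLASSIFIER

### 4.1 Model

For weights $0\le w_1\le\dots\le w_{d_1}$ and $B>0$, the class of [1] is

$$\mathcal K=\Big\{W:\sum_iw_i\sigma_i(W)\le B\Big\}.$$

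When $B\ge w_1$, we define its effective rank as

$$k(w,B)=\max\{k\le d_1:\ w_1+\dots+w_k\le B\sqrt k\}.\tag{2}$$

### 4.2 Solver

The solver receives $\kappa$ and $\delta\in(0,1)$, but neither $w$ nor $B$. Set

$$\rho=50\kappa^2,\qquad \nu_{j,t}=C_0\sqrt{\ln(et)\,\ln(12j^2t^2/\delta)/n},$$

where $C_0\ge1$ is fixed in Lemma 4.

**Algorithm 1.**

1. For each integer $j\ge1$ with $4^j\le n$, put $\gamma=2^j/\sqrt d$ and $V_{j,0}=0$. For $t=1,2,\dots$, while $t\nu_{j,t}\le1/2$:
   - Compute the center $P_{j,t}=H_{\lfloor\gamma^2\rfloor}\big(t\,\overline{V_{j,t-1}}\big)$.
   - Let $V_{j,t}$ minimize $\hat R$ over $P_{j,t}+\rho\mathcal T_\gamma$, to accuracy $1/n$.
   - Give $V_{j,t}$ the score $(\hat R'(V_{j,t})+\nu_{j,t})/(1-t\nu_{j,t})$.
2. Give the zero matrix the score $1$. Return a candidate $\hat W$ of least score.

There are at most $\ell\sqrt n$ rounds, each with one SVD and one convex program. Each feasible set lies between known Frobenius balls of radii $1/d$ and $\rho$, so the ellipsoid method solves the program in polynomial time.

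## 5. THEORETICAL JUSTIFICATIONS

### 5.1 Geometry of the Risk

**Lemma 1.** *Let $R(W)<1$ and $U=\overline W$, and let $\tau^*$ minimize $R(tU)$ over $0\le t\le\|W\|$. Then $\tau^*>0$, and:*

*(a) $R(tU)\le3\kappa/t$ for $0<t\le\tau^*$;*

*(b) $\min(1,1/\tau^*)\le4\kappa R(W)$;*

*(c) $\|\overline V-U\|\le\kappa\,(R(V)+R(tU))$ for all $V$ and $t>0$.*

*Proof.* Since $R(0)=1$, we have $\tau^*>0$. Let $z=\langle U,Z\rangle$. The left derivative of $R(tU)$ at $\tau^*$ is $-\mathbb E[z1\{z\le1/\tau^*\}]$, and it is nonpositive. Hence (A2) gives

$$\mathbb E(-z)_+\le\mathbb E[z1\{0<z\le1/\tau^*\}]\le\kappa/(\tau^*)^2.$$

Now $(1-v)_+\le1\{|v|\le1\}+2(-v)_+$ yields $R(tU)\le\kappa/t+2\kappa t/(\tau^*)^2$, which proves (a).

Part (b) follows from (A2) and $R(W)\ge R(\tau^*U)\ge\frac12\mathbb P(|z|\le1/(2\tau^*))$.

For (c), wherever $V$ and $U$ predict opposite signs, $h_V+h_{tU}\ge1$. So (A3) applies if $V\ne0$. If $V=0$, the left side equals $1=R(V)$. □

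**Lemma 2.** *If $\Gamma(W)\le\gamma$, $r=\lfloor\gamma^2\rfloor$ and $\|A-W\|\le a$, then $W-H_r(A)\in(3a+4)\mathcal T_\gamma$.*

*Proof.* Let $r_0$ attain $\Gamma(W)$, and put $s=\sum_{i>r_0}\sigma_i(W)$. Then $r_0+s^2\le\gamma^2<r+1$. So $r_0\le r$, $\|W-H_r(W)\|_*\le\gamma$, and

$$\|W-H_r(W)\|^2\le s\,\sigma_{r+1}\le s^2/(r+1-r_0)\le1.$$

Thus $\|A-H_r(A)\|\le\|A-H_r(W)\|\le a+1$, and $\|W-H_r(A)\|\le2a+1$. The matrix $H_r(W)-H_r(A)$ has rank at most $2r$ and norm at most $2a+2$. Therefore $\|W-H_r(A)\|_*\le\gamma+\sqrt{2r}(2a+2)\le(3a+4)\gamma$. □

### 5.2 Sampling Errors

**Lemma 3.** *Fix $W$ with $\|W\|=t>0$, $\Gamma(W)\le\gamma$ and $R(W)\le3\kappa/t$. Let $x>0$ and $N=\gamma^2d+x\in[1,n]$. With probability at least $1-e^{-x}$, every $V\in W+2\rho\mathcal T_\gamma$ with $\hat R(V)\le\hat R(W)+1/n$ satisfies $R(V)\le R(W)+\epsilon(t)$, where*

$$\epsilon(t)=C_1\min\Big\{\sqrt{N/n},\ \sqrt{\ell^3N/(nt)}+\ell N/n\Big\}.$$

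*Proof.* Put $k=\lceil\gamma^2\rceil$ and $\beta=\min(1,\gamma)$. By [16, Lemma 3.1], the set of unit matrices of rank at most $k$ contains a $1/4$-net $\mathcal N$ of size at most $36^{(d+1)k}\le e^{6kd}$. For any $G$,

$$\|H_k(G)\|\le\max_{U\in\mathcal N}\langle U,G\rangle+\tfrac14\|H_{2k}(G)\|,\qquad \|H_{2k}(G)\|\le\sqrt2\,\|H_k(G)\|.$$

For $\Delta\in\mathcal T_\gamma$, the product $|\langle\Delta,G\rangle|$ is at most both $\gamma\sigma_1(G)$ and $\|H_k(G)\|+\gamma\sigma_{k+1}(G)$. Consequently

$$\sup_{\Delta\in\mathcal T_\gamma}|\langle\Delta,G\rangle|\le2\beta\|H_k(G)\|\le4\beta\max_{U\in\mathcal N}\langle U,G\rangle.\tag{3}$$

Let $\mathcal A$ be a fixed event determined by $Z$. Let $S$ be the supremum over $V\in W+2\rho\mathcal T_\gamma$ of the absolute difference between the sample mean and the expectation of $1_{\mathcal A}(h_V-h_W)$. Suppose that $\mathbb E[1_{\mathcal A}\xi^2e^{\mu_0|\xi|}]\le v$ for every $\xi=\langle U,X\rangle$ with $\|U\|=1$.

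We use the contraction inequality [17, Theorem 4.12]. For random signs $\varepsilon_i$, a convex increasing $\Psi$, and 1-Lipschitz functions $f_i$ vanishing at zero, it states that

$$\mathbb E\Psi\Big(\tfrac12\sup_u\Big|\sum_i\varepsilon_if_i(u_i)\Big|\Big)\le\mathbb E\Psi\Big(\sup_u\Big|\sum_i\varepsilon_iu_i\Big|\Big),$$

where $u$ ranges over any bounded set. Symmetrization, contraction, (3) and $\cosh z\le1+z^2e^{|z|}$ give, for $0<\mu\le\mu_0$,

$$\mathbb E\exp\Big(\frac{\mu nS}{32\rho\beta}\Big)\le\sum_{U\in\mathcal N}\mathbb E\exp\Big(\mu\sum_i\varepsilon_i1_{\mathcal A}(Z_i)\langle U,Z_i\rangle\Big)\le e^{6kd+n\mu^2v}.$$

Put $L=6kd+x$ and $\mu=\min(\mu_0,\sqrt{L/(nv)})$. By Markov's inequality, with probability at least $1-e^{-x}$,

$$S\le64\rho\beta\big(\sqrt{vL/n}+L/(\mu_0n)\big).\tag{4}$$

Both expressions in $\epsilon(t)$ are deterministic, so (4) is needed only for the smaller one.

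For the first expression, let $\mathcal A$ be the whole space. By (A1) we may take $\mu_0=1/(2\kappa)$ and $v=C$. Since $\beta^2L\le12N$ and $L\le12n$, we get $S\le C\sqrt{N/n}$, as required.

The second expression is smaller only if $t>1$. In that case $\gamma\ge1$ and $L\le12N$. Take $\mathcal A=\{\langle W,Z\rangle\le1+2\rho\kappa\ell\}$. By (A2),

$$\mathbb P(\mathcal A)\le R(W)+\kappa(1+2\rho\kappa\ell)/t\le C\ell/t.$$

Take $\mu_0=1/(2\kappa\ell)$. Splitting at $|\xi|=4\kappa\ell$ and using (A1) shows that $v=C(\ell^3/t+1/n)$ is admissible. Outside $\mathcal A$,

$$0\le h_V-h_W\le(|\langle V-W,X\rangle|-2\rho\kappa\ell)_+,$$

and the right side has mean at most $4\rho\kappa/n$. Hence $R(V)-R(W)\le\hat R(V)-\hat R(W)+S+C/n$, and (4) finishes the proof. □

**Lemma 4.** *If $C_0$ is large enough, then with probability at least $1-\delta/2$ we have $R(\hat W)\le1$ and, for every computed $V=V_{j,t}$,*

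$$R(\hat W)\le R(V)+4\nu_{j,t}(1+tR(V)).$$

*Proof.* Condition on the first sample. Since $\|V\|\le t+\rho$, (A1) gives $\mathbb Ee^{h_V/(Kt)}\le2$ for some $K=K(\kappa)$. Put $b=4Kt\ln(et)$, so that $\mathbb P(h_V>b)\le2t^{-4}$. For integers $p\ge2$,

$$\mathbb Eh_V^p\le b^{p-1}R(V)+\big(2t^{-4}\,\mathbb Eh_V^{2p}\big)^{1/2}\le p!\,b^{p-2}\big(bR(V)+8K^2\big).$$

Let $u=\ln(12j^2t^2/\delta)$. By Bernstein's inequality, with probability at least $1-2e^{-u}$,

$$|\hat R'(V)-R(V)|\le C\Big(\sqrt{u(bR(V)+1)/n}+bu/n\Big)\le\nu_{j,t}(1+tR(V)).$$

The last step uses $t\nu_{j,t}\le1/2$ and fixes $C_0$. The failure probabilities sum to less than $\delta/2$. On the remaining event, each score lies between $R(V)$ and $R(V)+4\nu_{j,t}(1+tR(V))$, and the score of zero equals its risk. □

### 5.3 Excess Risk Bound

**Theorem 1.** *Let $X$ be $\kappa$-regular, let the labels be arbitrary, and let $n\ge\max(d,3)$. With probability at least $1-\delta$, the output of Algorithm 1 satisfies, for all matrices $W$,*

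$$R(\hat W)-R(W)\le C\bigg(\Gamma(W)\sqrt{\frac dn}+\sqrt{\frac{\Lambda(\Lambda+\ln(1/\delta))}{n}}\bigg),\tag{5}$$

*where $\Lambda=\ln(e+\min(\|W\|,n))$, and also*

$$R(\hat W)-R(W)\le C\bigg(\sqrt{\frac{R(W)\,\Gamma(W)^2d\,\ell^3}{n}}+\frac{\Gamma(W)^2d\,\ell^3}{n}+\frac{\ln^2(n/\delta)}{\sqrt n}\bigg).\tag{6}$$

*Proof.* We first fix $W$ and work on the event of Lemma 4. We may assume $R(W)<1$. Take $U$ and $\tau^*$ from Lemma 1.

*Step 1: parameters.* Let $j\ge1$ be least with $\gamma=2^j/\sqrt d\ge\Gamma(W)$. Put

$$\bar t=\lceil\min(\|W\|,n)\rceil,\quad x=\ln(2\bar t/\delta),\quad N=4^j+x,\quad\nu=\nu_{j,\bar t}.$$

We will show that $R(\hat W)\le R(W)+C\mathcal E$, where

$$\mathcal E=\nu+\min\Big\{\sqrt{N/n},\ \sqrt{R(W)\ell^3N/n}+\ell^3N/n\Big\}.$$

Define $\tau_0$ by

$$1/\tau_0=C_2\big(\nu+\min\{\sqrt{N/n},\ \ell^3N/n\}\big)\le C_2\mathcal E,\qquad C_2=\max(4,4C_1^2).$$

For $t\le\tau_0$, either $t\sqrt{N/n}\le1/C_2$ or $t\ell^3N/n\le1/C_2$. In both cases $\epsilon(t)\le1/t$.

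If $\tau_0<1$, the claim follows from $R(\hat W)\le1$. Otherwise $N\le n$. Put $\tau=\min(\tau^*,\tau_0)$ and $T=\lceil\tau\rceil$. Since $\tau_0\le1/(4\nu)\le n$, we have $T\le\bar t$ and $T\nu_{j,T}\le2\tau_0\nu\le1/2$. So the algorithm computes $V_t=V_{j,t}$ for all $t\le T$.

*Step 2: following the ray.* The matrices $W_t=\min(t,\tau)U$, $1\le t\le T$, are deterministic. By Lemma 1(a) they satisfy the hypotheses of Lemma 3, whose conclusion therefore holds for all of them with probability at least $1-\delta/2$. On this event we prove by induction that

$$R(V_t)\le R(W_t)+\epsilon(\|W_t\|)\le4\kappa/\|W_t\|.\tag{7}$$

The second inequality follows from Lemma 1(a) and Step 1. For the first, we claim that $\|t\overline{V_{t-1}}-W_t\|\le15\kappa^2$. This is clear for $t=1$. For $t\ge2$ we have $\|W_{t-1}\|=t-1$, so Lemma 1(c) and the induction hypothesis give

$$\|t\overline{V_{t-1}}-W_t\|\le t\cdot\frac{7\kappa^2}{t-1}+1\le15\kappa^2.$$

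By Lemma 2, $W_t$ lies in the feasible set $P_{j,t}+\rho\mathcal T_\gamma$. Hence $\hat R(V_t)\le\hat R(W_t)+1/n$ and $V_t\in W_t+2\rho\mathcal T_\gamma$. Lemma 3 now gives (7).

*Step 3: selection.* If $\tau=\tau_0$, then (7) gives $R(V_T)\le4\kappa/\tau_0\le C\mathcal E$. If $\tau=\tau^*$, then $R(W_T)\le R(W)$. Moreover $\epsilon(\tau^*)\le C_1\sqrt{N/n}$ and

$$\epsilon(\tau^*)\le C_1\Big(\sqrt{\min(1,1/\tau^*)\,\ell^3N/n}+\ell N/n\Big),$$

so $\epsilon(\tau^*)\le C\mathcal E$ by Lemma 1(b). In both cases $R(V_T)\le R(W)+C\mathcal E$.

Also $TR(V_T)\le C$. This follows from (7) if $\tau\ge1$, and from $\|V_1\|\le\rho$ otherwise. Lemma 4 gives $R(\hat W)\le R(W)+C\mathcal E$.

*Step 4: simplification.* We have $4^j\le4+4\Gamma(W)^2d$, $x\le2\Lambda+\ln(1/\delta)$, and

$$n\nu^2\le C\Lambda(\Lambda+\ln(1/\delta)+\ln j).$$

Since $\Lambda\ln j\le\Lambda^2+4^j$, we obtain (5). For (6) we may assume $\Gamma(W)^2d\le n$ and $\ln^2(n/\delta)\le\sqrt n$, because $R(\hat W)\le1$. Then $\Lambda$, $x$ and $\ln j$ are at most $C\ln(n/\delta)$, and (6) follows.

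Finally, the smaller of the two resulting bounds on $R(\hat W)$ is a deterministic function of $W$. Apply the argument to one $W$ that attains its infimum within $1/n$. Both error terms are at least $1/\sqrt n$, so enlarging $C$ gives the statement for all $W$ at once. □

### 5.4 Comparison with the Earlier Bound

On $\mathcal K$ we have $\Gamma(W)\le B/w_1$ and $\Lambda\le1+B/w_1$. At fixed $\delta$, the bound (5) is therefore never of larger order than (1). The gain is as follows.

**Corollary 1.** *On the event of Theorem 1, for all non-descending weights and all $B\ge w_1$,*

$$R(\hat W)-\inf_{\mathcal K}R\le C\sqrt{\frac{k(w,B)\,d+\Lambda_B(\Lambda_B+\ln(1/\delta))}{n}},\qquad\Lambda_B=\ln\big(e+\min(B/w_1,n)\big).$$

*Proof.* Let $k=k(w,B)$ and $W\in\mathcal K$. If $k<d_1$, maximality in (2) gives $(k+1)w_{k+1}>B\sqrt{k+1}$. So $\sum_{i>k}\sigma_i\le B/w_{k+1}<\sqrt{k+1}$. Thus $\Gamma(W)\le3\sqrt k$, which also holds if $k=d_1$. Apply (5). □

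Solving (2) gives the following orders for the factor in front of $\sqrt{d/n}$.

| Weights | Bound (1) | Corollary 1 |
|---|---|---|
| $w_i=2^{i-1}$, as used in [1] | $B$ | $\sqrt{1+2\log_2B}$ |
| $w_i=i^a$, fixed $a>0$ | $B$ | $B^{1/(2a+1)}$ |
| $r\ge1$ zeros, then ones | $\infty$ | $\sqrt r+B$ |

Rows and columns of layout features are correlated. For competitors of bounded rank, separable correlations do not change the leading term.

**Corollary 2.** *Let $X=A_1X_0A_2^\top$, where $X_0$ is isotropic log-concave and $A_1,A_2$ are unknown invertible matrices. Given $3n$ examples with $n\ge Cd$, a polynomial-time learner achieves*

$$R(\hat W)\le\inf_{\operatorname{rank}W\le r}R(W)+C\sqrt{(rd+\ell\ln(n/\delta))/n}\quad\text{for all }r,$$

*with probability at least $1-\delta-de^{-c\sqrt n}$. The constants are absolute.*

*Proof.* By [18], the empirical second moment of $n\ge Cp$ i.i.d. isotropic log-concave vectors in $\mathbb R^p$ is within $1/2$ of the identity in operator norm, with probability at least $1-e^{-c\sqrt p}$. Padding with Gaussian coordinates up to dimension $\lfloor n/C\rfloor$ improves this probability to $1-e^{-c\sqrt n}$.

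Let $S_1$ and $S_2$ be the averages of $XX^\top$ and $X^\top X$ on the third sample. Apply the cited result to $X_0v$ and $X_0^\top u$, where $v$ and $u$ run through orthonormal eigenbases of $A_2^\top A_2$ and $A_1^\top A_1$. It follows that $S_1$ and $S_2$ are within a factor $2$ of $\|A_2\|^2A_1A_1^\top$ and $\|A_1\|^2A_2A_2^\top$ in the semidefinite order.

Hence $\tilde X=\sqrt{\operatorname{tr}S_1}\,S_1^{-1/2}XS_2^{-1/2}$ is the image of $X_0$ under a linear map with singular values in $[1/3,3]$. Such a map multiplies $\kappa$ by at most $18$; for (A3), use $\|\overline A-\overline{A'}\|\le2\|A-A'\|/\|A\|$. Run Algorithm 1 on $\tilde X$. The change of variables preserves ranks and risks, so (5) applies. □

## 6. STATISTICAL AND COMPUTATIONAL LIMITS

In this section $X$ is standard Gaussian. Let $\eta=\mathbb E[y\mid X]$, $F(t)=\mathbb E(tg-1)_+$ and $\psi(v)=\frac12[(1+v)_+-(1-v)_+]$. Splitting the loss into even and odd parts gives

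$$R(W)=1+F(\|W\|)-\mathbb E[\eta\,\psi(\langle W,X\rangle)].\tag{8}$$

The slope of $\psi$ is $1$ on $(-1,1)$ and $1/2$ elsewhere. The ratio $F(t)/t=\mathbb E(g-1/t)_+$ is increasing and at most $e^{-1/(2t^2)}$.

### 6.1 Comparison with All Learners

A learner here is any randomized map from $n$ examples to a matrix. Let $\mathcal M_k$ consist of the matrices $O/\sqrt k$, where $k$ prescribed rows of $O$ are orthonormal and the others vanish. The next lemma is a form of Fano's method.

**Lemma 5.** *Let $\theta>0$, and let the laws $P_0$ and $P_M$ satisfy $n\,\mathrm{KL}(P_M\|P_0)\le\theta^2kd/200$ for all $M\in\mathcal M_k$. For every learner there is an $M$ such that, under $P_M$, $\langle M,\hat W\rangle\le\theta\|\hat W\|$ with probability at least $1/4$.*

*Proof.* Take the nonzero rows $O$ to be the polar factor of a Gaussian $k\times d_2$ matrix $G$. By invariance, $\mathbb E[G\mid O]=aO$ with $a=\mathbb E\|G\|_*/k$. Hölder's inequality, $\mathbb E\sum\sigma_i^2=kd_2$ and $\mathbb E\sum\sigma_i^4=kd_2(k+d_2+1)$ give $a\ge\sqrt{d_2/3}$. By Jensen's inequality, $\mathbb Ee^{\lambda a\langle O,U\rangle}\le e^{\lambda^2/2}$ for unit $U$.

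So if the data come from $P_0$, independently of $M$, the event $\langle M,\hat W\rangle>\theta\|\hat W\|$ has probability at most $\min(1/2,e^{-z})$, where $z=\theta^2kd_2/6$. Suppose its probability exceeded $3/4$ with data from $P_M$. By data processing,

$$n\,\mathbb E_M\mathrm{KL}(P_M\|P_0)\ge\max(0.13,\ 3z/4-\ln2)\ge z/10\ge\theta^2kd/120,$$

a contradiction. □

**Theorem 2.** *There are absolute constants $c,q_0>0$ such that the following hold for every learner.*

*(a) Let $B\ge w_1$, $k=k(w,B)$ and $n\ge kd$. For some label law, with probability at least $1/4$,*

$$R(\hat W)-\inf_{\mathcal K}R\ge c\sqrt{\frac{kd}{n\ln(en/(kd))}}.$$

*(b) Let $2\le r\le d_1$ and $rd/n\le q\le q_0$. There are a label law and a matrix $W$ of rank at most $r$ with $R(W)\le3q$ such that, with probability at least $1/4$,*

$$R(\hat W)-R(W)\ge\frac c{\ln n}\sqrt{\frac{qrd}{n}}.$$

*Proof.* In both parts, $P_0$ has fair random labels on an event $\mathcal A$ of probability $p$. This event is either the whole space, or is determined by an entry of $X$ at which all $M$ vanish. The law $P_M$ differs only on $\mathcal A$, where

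$$\eta=\alpha\operatorname{sign}\langle M,X\rangle,\qquad\alpha=\theta\sqrt{kd/(200np)}.$$

Then $\mathrm{KL}(P_M\|P_0)\le p\alpha^2$, so Lemma 5 applies. Put $a=\alpha p\sqrt{2/\pi}$. In (8), condition on the component of $X$ orthogonal to $M$ and use the slopes of $\psi$. This gives

$$R_0(W)-R_M(W)=\vartheta a\langle M,W\rangle\quad\text{for some }\vartheta=\vartheta(W,M)\in[1/2,1].\tag{9}$$

(a) Take $p=1$ and $\theta=1/8$. Define $s$ by $F(s)/s=a/4$. Since $F(1)>0.08>a/4$, we have $(2\ln(4/a))^{-1/2}\le s\le1$. By (2), $sM\in\mathcal K$, and (9) gives $R_M(sM)\le1-as/4$.

On the event of Lemma 5, with $t=\|\hat W\|$,

$$R_M(\hat W)\ge1+F(t)-at/8\ge1-as/8,$$

because $F(t)\ge at/4$ for $t\ge s$. The excess risk is at least $as/8$, which has the stated order.

(b) Let $k=r-1$, prescribe rows $2,\dots,r$, and put $\xi=X_{11}$ and $\mathcal A=\{|\xi|\le q\}$. Define $b$ by $\int_{2q}^bu\phi(u)\,du=\int_q^{2q}u\phi(u)\,du$. As $q\to0$, $b/q\to\sqrt7$. So for small $q_0$ we have $2.6q\le b\le3q$ and $q/2\le p\le q$. Outside $\mathcal A$, let $y=-\operatorname{sign}\xi$ if $2q<|\xi|\le b$, and $y=\operatorname{sign}\xi$ otherwise.

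Let $W_0$ have the single nonzero entry $1/(2.3q)$, at position $(1,1)$. Its loss is positive exactly when $|\xi|\le b$, and $|\langle W_0,Z\rangle-1|>1/8$ always. By the choice of $b$, the gradient $-Z1\{|\xi|\le b\}$ has mean zero under $P_0$. Hence $W_0$ minimizes $R_0$ over all matrices, and $R_0(W_0)=\mathbb P(|\xi|\le b)\le3q$.

Take $s=1/(16\sqrt\ell)$, $\theta=s/176$ and $W=W_0+sM$. Linearizing the loss at $W_0$ gives $R_0(W)-R_0(W_0)\le\mathbb E(s|g|-1/8)_+\le n^{-2}$. Also $as\ge c\sqrt{qrd/n}/\ell\ge c/(n\ell)$. Since $n\ge1/q_0$, we may assume $n^{-2}\le as/8$. By (9),

$$R_M(W)\le R_0(W_0)-3as/8\le3q.$$

Let $\hat V$ be $\hat W$ with entry $(1,1)$ set to zero, and apply Lemma 5 to $\hat V$. If $R_M(\hat W)>4q$, the excess risk is at least $q\ge\sqrt{qrd/n}$. Otherwise, since both labels have conditional probability at least $1/4$ on $\mathcal A$,

$$4q\ge\tfrac14\mathbb E\big[1_{\mathcal A}|\langle\hat W,X\rangle|\big]\ge q\|\hat V\|/11.$$

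On the event of Lemma 5 we then have $\langle M,\hat W\rangle\le44\theta=s/4$. So $R_M(\hat W)\ge R_0(W_0)-as/4$, and the excess risk is at least $as/8$. □

### 6.2 Comparison with Learners inside the Ball

**Theorem 3.** *Fix a nonconstant sequence $1=w_1\le w_2\le\cdots$. Suppose a randomized algorithm receives $B\le1$, $\varepsilon>0$ and examples with standard Gaussian $D\times D$ features, and runs in time polynomial in $D$, $1/\varepsilon$ and the length of $B$. If, for every label law, it returns with probability at least $2/3$ a matrix $\hat W\in\mathcal K$ with $R(\hat W)\le\min_{\mathcal K}R+\varepsilon$, then $\mathrm{NP}\subseteq\mathrm{BPP}$.*

We encode cliques in a polynomial, following Motzkin and Straus [19] and the use of their idea for tensors [20]. A linear term in the labels forces the learner onto the nonconvex part of the boundary of $\mathcal K$.

*Proof.* Let $w_k=1<w_{k+1}$. Implied constants may depend on the weights. Take a graph with $m$ vertices, $m$ large, and clique number $\omega\ge3$. Put $D=km$, and index coordinates by pairs $(v,i)$, where $v$ is a vertex and $i\le k$. Define

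$$p_v(W)=\sum_{i\le k}W_{(v,i),(v,i)},\qquad Q(W)=\sum_{\text{triangles }\{u,v,z\}}p_up_vp_z,\qquad\mu_\omega=\binom\omega3\omega^{-3}.$$

On the probability simplex, the maximum of this cubic in $p$ is $\mu_\omega$. Indeed, the cubic is affine when mass moves between two nonadjacent vertices. So some maximizer is supported on a clique, where Maclaurin's inequality applies. Since $\sum_v|p_v(W)|\le\|W\|_*$, we get $|Q|\le\mu_\omega B^3$ on $\mathcal K$. Moreover,

$$\mu_\omega-\mu_{\omega-1}=\frac{(3\omega-1)(\omega-2)}{6\omega^2(\omega-1)^2}\ge\frac1{6m^2}.\tag{10}$$

Let $\eta$ be $m^{-6}(\operatorname{tr}X-Q(X))$, clipped to $[-1,1]$. Examples can be generated in polynomial time, to polynomially many bits and with exponentially small error. Clipping requires $\max_v|p_v(X)|>m$, which has probability at most $2me^{-m^2/(2k)}$.

Write $t=\|W\|$. Gaussian integration by parts gives, for distinct entries $a,b,c$,

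$$\mathbb E[X_a\psi(\langle W,X\rangle)]=f_1(t)W_a,\qquad\mathbb E[X_aX_bX_c\,\psi(\langle W,X\rangle)]=-f_3(t)W_aW_bW_c,$$

where $f_1(t)=1-\mathbb P(g>1/t)$ and $f_3(t)=-t^{-3}\mathbb E[(g^3-3g)\psi(tg)]=t^{-3}\phi(1/t)$. We bound the effect of clipping by Hölder's inequality. Then (8) becomes, for $t\le1$,

$$R(W)=1+F(t)-m^{-6}\big(f_1(t)\operatorname{tr}W+f_3(t)Q(W)\big)+O(e^{-m}).\tag{11}$$

Run the learner with $B=1/\lceil6\sqrt{\ln m}\rceil$ and $\varepsilon=m^{-99k-18}$, and suppose it succeeds. On $\mathcal K$ we have $t\le B$, so (11) reads $R(W)=1-m^{-6}\operatorname{tr}W+O(m^{-18})$. The ball contains a rank-one matrix of trace $B$. Hence $\operatorname{tr}\hat W\ge B-O(m^{-12})$. On the other hand, with $\sigma_i=\sigma_i(\hat W)$,

$$\operatorname{tr}\hat W\le\|\hat W\|_*\le B-(w_{k+1}-1)\sum_{i>k}\sigma_i.$$

Thus $\sum_{i>k}\sigma_i=O(m^{-12})$ and $\sum_{i\le k}\sigma_i=B-O(m^{-12})$. In particular $\|\hat W\|\ge B/(2\sqrt k)$, so $f_3(\|\hat W\|)\ge m^{-99k}$.

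Fix a maximum clique. For $i\le k$, let $u_i$ be the normalized indicator of the pairs $(v,i)$ with $v$ in the clique. Complete these vectors to an orthonormal basis, and put $W'=\sum_i\sigma_iu_iu_i^\top$. Then $W'\in\mathcal K$, $\|W'\|=\|\hat W\|$, $\operatorname{tr}W'\ge\operatorname{tr}\hat W$, and $Q(W')=\mu_\omega B^3+O(m^{-12})$.

Because the two norms are equal, (11) and $R(\hat W)\le R(W')+\varepsilon$ give

$$m^{-6}f_3(\|\hat W\|)\,\big(Q(W')-Q(\hat W)\big)\le\varepsilon+O(e^{-m}).$$

Therefore $\mu_\omega B^3-O(m^{-12})\le Q(\hat W)\le\mu_\omega B^3$. By (10), the number $Q(\hat W)/B^3$ determines $\omega$, which is NP-hard to compute. □

Symmetrization and contraction give $\mathbb E\sup_{\mathcal K}|R-\hat R|\le CB\sqrt{D/n}$. So an $\varepsilon/2$-approximate empirical minimizer on polynomially many examples meets the accuracy requirement of Theorem 3. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the estimator in (1) therefore cannot be approximated in polynomial time under its own Gaussian assumption. For constant weights it is a convex program, so the nonconstancy hypothesis is necessary.

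## 7. CONCLUSION

For regular features and arbitrary labels, a sequence of convex programs competes with every weighted nuclear norm ball at a rate governed by its effective rank. For the weights used in hotspot detection, the linear dependence on the radius becomes at most logarithmic. The guarantee is for a new estimator, and Theorem 3 shows why an efficient learner must be allowed to leave the ball. We have not optimized the constants, treated a bias term, or closed the logarithmic gaps between Theorems 1 and 2.
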